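# Global solution of well-conditioned bilinear tensor least squares problems and the complexity of Hammerstein identification

Claude

*Autonomous unpublished manuscript*

**Summary**

The global solution of bilinear tensor least squares problems is studied for tensors whose unfolding has full column rank. The cost is governed by a condition number $\eta\le\kappa^2\tan\theta$, where $\kappa$ is the condition number of the unfolding and $\theta$ is the residual angle. Given an integer $\chi\ge\max(\eta,1)$, a deterministic algorithm attains the global minimum, to accuracy $\epsilon$ relative to the right-hand side, in time $C(\chi)(\log 1/\epsilon)^{O(\chi^2)}$ times a fixed polynomial in the input length. No noise model is assumed, there may be spurious local minima, and the Hessian may be singular. Under the exponential time hypothesis, the exponent $\chi^2$ is optimal up to a constant factor, even for Hammerstein problems with $\kappa\le1.1$. Without a bound on $\eta$, these problems are NP-hard. The algorithm extends to sums of a fixed number of bilinear terms.

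**KEYWORDS**

bilinear tensor least squares problem, computational complexity, condition number, Gauss–Newton-type method, global minimum, Hammerstein identification, weighted low-rank approximation

## 1 | INTRODUCTION

A tensor $\mathcal A\in\mathbb R^{l\times m\times n}$ defines a bilinear map by multiplication along its second and third modes. Fitting this map to a vector $b\in\mathbb R^l$ gives the bilinear least squares problem

$$\min_{x\in\mathbb R^m,\;y\in\mathbb R^n}\|\mathcal A\cdot(x,y)_{2,3}-b\|. \tag{1}$$

Eldén and Ahmadi-Asl[1] analyze Gauss–Newton and variable projection methods for (1). Their perturbation theory involves the quotient $\|\mathcal A\|\|r\|/\sigma_{\min}^2$, where $r$ is the residual and $\sigma_{\min}$ is the smallest singular value of a constrained Jacobian. If the quotient is below 1, a stationary point is a nondegenerate local minimizer. In two of their noisy experiments this condition fails, and for some random tensors the methods reach different local minima. This leaves open what it costs to find the *global* minimum.

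Our main result is that a uniform version $\eta$ of this quotient determines the cost. Assume that the unfolding of $\mathcal A$ has full column rank and that an integer $\chi\ge\max(\eta,1)$ is given. We show that a residual norm within $\epsilon\|b\|$ of the global minimum can be attained with

$$(\text{input length})^{O(1)}\;2^{O(\chi^2\log^2(2\chi))}\;(\log1/\epsilon)^{O(\chi^2)}$$

bit operations (Theorem 1). Thus, for every fixed bound on $\eta$, the work is polynomial in the input length and in the number of correct digits. We also show that, under the exponential time hypothesis, no algorithm achieves the exponent $o(\chi^2)$, even for Hammerstein models with an almost white input (Theorem 3).

The alternating method for Hammerstein identification goes back to Narendra and Gallman,[2] and the two-stage method of Bai[3] truncates an overparametrized linear estimate. Neither is guaranteed to minimize (1) for a given data record. With a full-rank unfolding, (1) is also a weighted rank-one approximation problem, which Gillis and Glineur[4] proved NP-hard using weights whose ratio grows with the dimension.

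The high-accuracy results known to us for general tensors concern situations where a local method or a convex relaxation succeeds. They assume small residuals,[5,6] or a restricted isometry property or random measurements together with data close to the model.[7–10] For arbitrary data, there are methods that return a larger rank than requested[11,12] or a reweighted matrix,[13] and approximation schemes for low-rank weights whose cost is exponential in $1/\epsilon$.[14] Our algorithm keeps the rank, allows spurious minima and singular Hessians, and has polylogarithmic dependence on $1/\epsilon$.

Several ingredients have precedents. We use Nesterov's modified Gauss–Newton step.[15] Branching over a short list of moves, one of which approaches an unknown solution, is used for satisfiability.[16] That a bounded Frobenius norm leaves few important directions underlies the approximation schemes of Frieze and Kannan[17] and Shi and Wu,[18] and Vavasis[19] exploits a small number of negative eigenvalues. Our last stage is a Lyapunov–Schmidt reduction[20] followed by real algebraic optimization.[21]

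The condition number is defined in Section 2, and the algorithm is developed in Section 3. In Section 4, it is applied to Hammerstein models and random tensors. The lower bound is proved in Section 5.

### 1.1 | Notation

The Euclidean and Frobenius norms are written $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$. The spectral norm is $\|\cdot\|_2$, the $k$th largest singular value is $\sigma_k$, and the pseudoinverse of $X$ is $X^+$. In statements about work, the data $\mathcal A$ and $b$ are rational with total binary length $\mathcal L$, and we count bit operations. Logarithms are to base 2, and all constants in $O(\cdot)$ are absolute.

## 2 | TENSOR CONCEPTS AND CONDITION NUMBERS

We identify the mode-1 unfolding of $\mathcal A$ with the linear map $A:\mathbb R^{m\times n}\to\mathbb R^l$ given by $(AZ)_t=\sum_{i,j}a_{tij}Z_{ij}$. Then $A(xy^T)=\mathcal A\cdot(x,y)_{2,3}$. It costs little to allow $k\le\min(m,n)$ bilinear terms, so we consider

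$$\rho=\min_z\|r(z)\|,\qquad r(z)=A(XY^T)-b,\qquad z=\begin{pmatrix}X\\Y\end{pmatrix}\in\mathbb R^{(m+n)\times k}. \tag{2}$$

Problem (1) is the case $k=1$. For $0<\epsilon\le1/4$, an *$\epsilon$-solution* is a point with $\|r(z)\|\le\rho+\epsilon\|b\|$.

Multiplying $\mathcal A$ by $w\in\mathbb R^l$ along the first mode gives the matrix $A_w$ with $\langle A_w,Z\rangle=\langle w,AZ\rangle$. With $L=\|A\|_2$, we have

$$\|A_w\|\le L\|w\|. \tag{3}$$

This estimate is contained in the proof of lemma 1 of Eldén and Ahmadi-Asl,[1] where it is used to bound a spectral norm. For us it is essential that it bounds the Frobenius norm.

We assume that, for some $\sigma>0$,

$$\|AZ\|\ge\sigma\|Z\|\qquad\text{whenever }\operatorname{rank}Z\le2k. \tag{4}$$

If $A$ has full column rank, we take $\sigma=\sigma_{\min}(A)$. By (4), the minimum in (2) is attained at a matrix $Z_*=X_*Y_*^T$, with residual $r_*$. If $\operatorname{rank}Z_*<k$, then every rank-one correction is admissible, so $A_{r_*}=0$ and $Z_*$ solves the unconstrained linear problem. We leave this case aside and define

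$$s=\sigma_k(Z_*)>0,\qquad \kappa=\frac L\sigma,\qquad \eta=\frac{L\rho}{\sigma^2s},\qquad \omega=\frac{\sigma\sqrt s}{L}. \tag{5}$$

A factorization is *balanced* if $X^TX=Y^TY$. Balanced factors of $Z_*$ have smallest singular value $\sqrt s$. In $\eta$, the quantity $\sigma^2s$ takes the place of the squared smallest singular value of the Jacobian. The number $\omega$ is a natural unit of length for $z$.

Since $Z_*$ is optimally scaled, $AZ_*$ is orthogonal to $r_*$. Put $\sin\theta=\rho/\|b\|$. For $k=1$, we have $Ls\ge\|AZ_*\|=\|b\|\cos\theta$, and hence

$$\eta\le\kappa^2\tan\theta. \tag{6}$$

The right-hand side is the familiar residual term in the condition number of linear least squares. Any computed residual gives an upper bound for $\theta$.

We may replace $b$ by its orthogonal projection on the range of $A$. The minimizers are unchanged, $\eta$ does not increase, and an $\epsilon$-solution of the projected problem is an $\epsilon$-solution of the original one.

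The constructions below commute with scaling. In proofs, we may therefore divide $A$, $z$, and $b$ by $L$, $\omega$, and $L\omega^2$, respectively. In these *normalized units*,

$$L=\omega=\sigma\sqrt s=1,\qquad \rho=\eta,\qquad s\ge1,\qquad \|b\|\ge\|AZ_*\|\ge\sigma s\ge1. \tag{7}$$

## 3 | AN ALGORITHM FOR THE GLOBAL PROBLEM

The algorithm has two stages. The first produces a list of matrices, one of which is close to $Z_*$. The length of the list does not depend on $l$, $m$, or $n$. The second stage reduces the problem near each listed matrix to a polynomial problem in few variables.

In Sections 3.1–3.3, we assume that an integer $\chi\ge\max(\eta,1)$ and a number $\hat\omega\in[\omega,2\omega]$ are known. The arguments remain valid if $L$ is any upper bound for $\|A\|_2$, provided that the same $L$ is used in (5).

### 3.1 | A modified Gauss–Newton step

For an increment $\delta$ with blocks $\delta_X,\delta_Y$, bilinearity gives

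$$r(z+\delta)=r(z)+J\delta+B(\delta),\qquad J\delta=A(\delta_XY^T+X\delta_Y^T),\qquad B(\delta)=A(\delta_X\delta_Y^T), \tag{8}$$

where $\|B(\delta)\|\le L\|\delta\|^2/2$. The modified Gauss–Newton step[15] at $z$ is the solution $p$ of the strongly convex problem

$$\min_p\;\|r(z)+Jp\|+\frac L2\|p\|^2. \tag{9}$$

Put $r'=r(z)+Jp$. The optimality condition provides a vector $w$ such that

$$\|w\|\le1,\qquad r'=\|r'\|w,\qquad J^Tw=-Lp. \tag{10}$$

Let $\hat p=p/\|p\|$, with $\hat p=0$ if $p=0$. The error after the step is controlled by $\hat p$ and $A_w$, however far $z$ is from the solution.

**Lemma 1.** *Let $z_*$ be a global minimizer of (2), let $\delta=z_*-z$, and put*

$$q=L\langle\hat p,\delta\rangle^2+|\langle A_w,\delta_X\delta_Y^T\rangle|.$$

*Then*

$$\|r(z+p)-r_*\|\le\sqrt{2\rho q}+4q. \tag{11}$$

*Proof.* Take $L=1$, and define

$$\alpha=\tfrac12\|p\|^2,\qquad e=\|r'\|+\alpha-\rho,\qquad f=\rho-\langle w,r_*\rangle.$$

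We have $f\ge0$ because $\|w\|\le1$. Global optimality gives $\rho\le\|r'+B(p)\|\le\|r'\|+\alpha$, so $e\ge0$.

By (8), $r_*=r'+J(\delta-p)+B(\delta)$. Using (10) and $\langle p,\delta\rangle\le\alpha/2+\langle\hat p,\delta\rangle^2$, we get

$$\langle w,r_*\rangle=\|r'\|+2\alpha-\langle p,\delta\rangle+\langle A_w,\delta_X\delta_Y^T\rangle\ge\|r'\|+\tfrac32\alpha-q.$$

This says that $e+f+\alpha/2\le q$. Furthermore,

$$\|r_*-r'\|^2=(e-\alpha)^2+2(\rho+e-\alpha)f\le2\rho f+(e+f+\alpha)^2.$$

Therefore $\|r(z+p)-r_*\|\le\sqrt{2\rho f}+e+f+2\alpha\le\sqrt{2\rho q}+4q$. □

### 3.2 | Branching

Put

$$t=1024\chi^2+2k,\qquad d=kt.$$

At $z$, we form a list $\mathcal D(z)$ of unit directions. It consists of $\hat p$, if $p\ne0$, and of

$$\begin{pmatrix}ue_j^T\\0\end{pmatrix},\qquad\begin{pmatrix}0\\ve_j^T\end{pmatrix},\qquad j=1,\dots,k.$$

Here $e_j$ is a canonical unit vector. The vector $u$ runs through an orthonormal basis of the range of $(X\;\;p_X)$ and through the first $t$ left singular vectors of $A_w$ (all of them, if there are fewer). Similarly, $v$ runs through an orthonormal basis of the range of $(Y\;\;p_Y)$ and the corresponding right singular vectors. The list has at most $4d+1$ members.

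**Lemma 2.** *Let $z_*$ be a balanced factorization of $Z_*$, and assume that $R=\|z_*-z\|\le2\chi\omega$. Then some $g\in\mathcal D(z)$ satisfies*

$$|\langle g,z_*-z\rangle|\ge\frac R{2\sqrt d}.$$

*Proof.* We use normalized units and may assume $R>0$. Put $\delta=z_*-z$ and $\mu=\max_{g\in\mathcal D(z)}|\langle g,\delta\rangle|$. Suppose that $\mu^2<R^2/(4d)$.

Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the complements of the ranges of $(X\;\;p_X)$ and $(Y\;\;p_Y)$. Then

$$\|\Pi\delta_X\|^2+\|\Pi'\delta_Y\|^2\ge R^2-4k^2\mu^2\ge R^2/2.$$

By symmetry, we may assume that $\|\Pi\delta_X\|\ge R/2$. The matrix $Z'=(X+p_X)(Y+p_Y)^T$ satisfies $\Pi(Z_*-Z')=\Pi\delta_XY_*^T$. Hence, by (4),

$$\|r(z+p)-r_*\|\ge\sigma\sqrt s\,\|\Pi\delta_X\|\ge R/2.$$

Next, let $A_w=\sum_i\gamma_iu_iv_i^T$ be the singular value decomposition. By (3), $\sum_i\gamma_i^2\le1$. Thus $\sum_{i\le t}\gamma_i\le\sqrt t$, and $\gamma_i\le1/\sqrt t$ for $i>t$. In the sum

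$$\langle A_w,\delta_X\delta_Y^T\rangle=\sum_i\gamma_i\langle\delta_X^Tu_i,\delta_Y^Tv_i\rangle,$$

each of the first $t$ inner products has modulus at most $k\mu^2$. The moduli of the others add up to at most $R^2/2$. It follows that

$$q\le(1+k\sqrt t)\mu^2+\frac{R^2}{2\sqrt t}<\frac{R^2}{\sqrt t}\le\frac{R^2}{32\chi}.$$

Since $\rho\le\chi$ and $R\le2\chi$, Lemma 1 gives $\|r(z+p)-r_*\|<R/4+R/4$. This is a contradiction. □

We now build a tree with root $z_0$. Put $R_j=(1-\frac1{16d})^j\chi\hat\omega$. A node $z$ at level $j$ has the children

$$z\pm\frac{R_j}{2\sqrt d}\,g,\qquad g\in\mathcal D(z).$$

We stop at level $\lceil16d\ln(2^{13}\chi^{3/2})\rceil$. At each leaf, we take the step (9) and record the product of the resulting factors.

**Proposition 1.** *Assume that $\|z_0-z_*\|\le\chi\hat\omega$ for a balanced factorization $z_*$ of $Z_*$. The tree has $2^{O(d\log^2d)}$ nodes, and one of the recorded matrices $Z_0$ satisfies*

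$$\|A(Z_0-Z_*)\|\le2^{-11}L\omega^2. \tag{12}$$

*Proof.* Let a node at level $j$ have distance $R\le R_j$ from $z_*$. By Lemma 2, one of its children has squared distance at most

$$R^2-\frac{RR_j}{2d}+\frac{R_j^2}{4d}\le\Big(1-\frac1{4d}\Big)R_j^2.$$

The inequality holds at $R=0$ and at $R=R_j$, and hence in between by convexity. The distance of this child is therefore at most

$$\Big(1-\frac1{8d}\Big)R_j=R_{j+1}-\frac{R_j}{16d}. \tag{13}$$

By induction, some leaf has distance $R\le2^{-12}\chi^{-1/2}$ in normalized units. At this leaf $q\le3R^2/2$, so the right-hand side of (11) is at most $\sqrt{3\chi}\,R+6R^2\le2^{-11}$. The bound on the size follows because each node has at most $8d+2$ children. □

### 3.3 | Reduction to a small polynomial problem

The estimate (12) does not ensure that a local method finds the minimum. The Hessian may be singular or nearly so, and there may be other local minima close to $Z_*$. We show that this difficulty is confined to $O(k\chi^2)$ variables.

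We use normalized units and assume that $\operatorname{rank}Z_0\le k$ and

$$\|A(Z_0-Z_*)\|\le c=2^{-10}. \tag{14}$$

Then $\|Z_0-Z_*\|\le c\sqrt s\le cs$. Hence balanced factors $X_0,Y_0$ of $Z_0$ have smallest singular values at least $0.99\sqrt s$. Let $r_0$ and $J$ be the residual and the Jacobian at these factors.

We remove the indeterminacy of the factorization by the linear constraint $X_0^T\delta_X=0$, which defines a subspace $S$. For $\delta\in S$, the matrices $\delta_XY_0^T$ and $X_0\delta_Y^T$ are orthogonal, so (4) gives $\|J\delta\|\ge0.99\|\delta\|$. A thin QR decomposition therefore yields a parametrization $\delta=C\xi$ of $S$ such that $Q=JC$ has orthonormal columns and $\|C\|_2^2\le1.03$. The residual becomes

$$r(\xi)=r_0+Q\xi+T(\xi,\xi),\qquad\|T(\xi,\xi')\|\le\|\xi\|\|\xi'\|, \tag{15}$$

where $T$ is the symmetric bilinear map with $T(\xi,\xi)=B(C\xi)$. The bound also holds for complex arguments.

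We check that $Z_*$ has small coordinates. Define $Y'=Y_0+\delta_Y$ by $Y'^T=X_0^+Z_*$. Then $\delta_Y^T=X_0^+(Z_*-Z_0)$, so $\|\delta_Y\|\le c/0.99$ and $\sigma_k(Y')\ge0.98\sqrt s$. Thus $Y'^T$ has the same row space as $Z_*$, and $Z_*=(X_0+\delta_X)Y'^T$ for a unique $\delta_X$. From

$$\delta_XY'^T=(I-X_0X_0^+)(Z_*-Z_0),$$

we get $X_0^T\delta_X=0$ and $\|\delta_X\|\le c/0.98$. Hence $\delta=C\xi_*$ for some $\xi_*$, and $Q\xi_*=r_*-r_0-B(\delta)$ gives

$$\|\xi_*\|\le c+2c^2\le2c.$$

The point $\xi_*$ minimizes $\frac12\|r(\xi)\|^2$. With $T_\xi=T(\xi,\cdot)$, the gradient of this function is

$$Q^Tr_0+(I+K)\xi+\mathcal N(\xi),\qquad \mathcal N(\xi)=Q^TT(\xi,\xi)+2T_\xi^T\big(Q\xi+T(\xi,\xi)\big). \tag{16}$$

Here $K$ is the symmetric *curvature matrix*, defined by $\xi^TK\xi=2\langle A_{r_0},\delta_X\delta_Y^T\rangle$ for $\delta=C\xi$. By (3) and $\|r_0\|\le\chi+c$,

$$\|K\|^2\le2k\|C\|_2^4\|A_{r_0}\|^2\le3k\chi^2.$$

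The number $\nu$ of eigenvalues of $K$ below $-1/2$ thus satisfies

$$\nu\le12k\chi^2.$$

Rotate the coordinates so that $K$ is diagonal, and write $\xi=(a,v)$, where $a\in\mathbb R^\nu$ belongs to these eigenvalues. Let the subscript 2 denote the block belonging to $v$. We eliminate $v$ by the iteration

$$v^{(0)}(a)=0,\qquad v^{(j+1)}(a)=\Psi(a,v^{(j)}(a)),\qquad \Psi(\xi)=-(I+K_2)^{-1}\big(Q^Tr_0+\mathcal N(\xi)\big)_2. \tag{17}$$

Each iterate is a polynomial in $a$. Let $\tilde v$ be $v^{(D)}$ with all terms of degree above $D$ deleted. Since $\Psi$ is a polynomial map, we obtain the same $\tilde v$ by deleting these terms after every step. The computation thus involves at most $(D+1)^\nu$ monomials per component.

**Proposition 2.** *Assume (14), and write $\xi_*=(a_*,v_*)$. In the original units, $\|a_*\|\le L\hat\omega^2$ and, for every $D\ge1$,*

$$\|r(a_*,\tilde v(a_*))\|\le\rho+2^{-D}\|b\|.$$

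*Proof.* We continue in normalized units. Put $\beta=1/64$, so that $\|\xi_*\|\le\beta/8$. This gives the first claim.

Let $\Omega$ be the convex set of *complex* $\xi=(a,v)$ with $\|a\|,\|v\|\le\beta$. Differentiating $\mathcal N$ and using (15), we find that

$$\|\mathcal N'(\xi)\|_2\le6\|\xi\|+6\|\xi\|^2<0.14<1/5,\qquad\xi\in\Omega.$$

Since $\|(I+K_2)^{-1}\|_2\le2$, the map $\Psi$ has Lipschitz constant at most $2/5$ on $\Omega$. The gradient (16) vanishes at $\xi_*$, so $\Psi(\xi_*)=v_*$. Consequently,

$$\|\Psi(\xi)\|\le\frac\beta8+\frac25\Big(\sqrt2\beta+\frac\beta8\Big)<\beta,\qquad\xi\in\Omega.$$

By induction, $\|v^{(D)}(a)\|\le\beta$ for all complex $a$ with $\|a\|\le\beta$, and $\|v^{(D)}(a_*)-v_*\|\le2^{-D}\beta$.

Apply Cauchy's estimate to $\lambda\mapsto v^{(D)}(\lambda a_*)$ on $|\lambda|\le8$. The homogeneous part of degree $i$ has norm at most $8^{-i}\beta$ at $a_*$. Summing over $i>D$, we obtain $\|\tilde v(a_*)-v_*\|\le2^{1-D}\beta$. By (15), the residual has Lipschitz constant at most 2 for $\|\xi\|\le1/2$. The second claim follows, because $4\beta<1\le\|b\|$. □

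It remains to minimize the polynomial

$$\Phi(a)=\|r(a,\tilde v(a))\|^2,\qquad |a_i|\le L\hat\omega^2, \tag{18}$$

which has degree at most $4D$. Every real $a$ corresponds to a feasible point of (2), so no error estimate is needed away from $a_*$.

We use theorem 1.1 of Renegar.[21] It states that the real solvability of $M$ polynomial inequalities of degree at most $D'\ge2$ in $\nu$ variables, with integer coefficients of length $\tau$, can be decided in $\tau^{O(1)}(MD')^{O(\nu)}$ bit operations. We first bisect on the value of $\Phi$, and then on the coordinates of a point in a nonempty sublevel set. Each test has $2\nu+1$ inequalities. In this way, we find a rational point at which $\Phi$ is within $\epsilon^2\|b\|^2/8$ of its minimum. For $D=\lceil\log(4/\epsilon)\rceil$, this point gives an $\epsilon$-solution.

### 3.4 | Starting values and computational work

For a given root and a trial value $\hat\omega$, we build the tree and apply Section 3.3 at every leaf. A leaf is abandoned if $Z_0$ has rank below $k$, if $J$ is singular on $S$, or if $\nu>12k\chi^2$. Among all points computed, we return the one with the smallest residual. Incorrect leaves and trial values therefore do no harm. Appendix A shows that polynomially many bits suffice throughout.

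**Theorem 1.** *Let $A$ have full column rank, and let $\sigma=\sigma_{\min}(A)$. Assume that an integer $\chi\ge1$ is given such that $\eta\le\chi$ for some global minimizer, where $\eta$ may be computed with $b$ projected on the range of $A$. Put $d_0=k\chi^2+k^2$. Then an $\epsilon$-solution of (2) can be computed deterministically in*

$$\mathcal L^{O(1)}\;2^{O(d_0\log^2d_0)}\;(\log1/\epsilon)^{O(k\chi^2)} \tag{19}$$

*bit operations. For $k=1$, it is sufficient that $\chi\ge\kappa^2\tan\theta$.*

*Proof.* After the projection, $b=AM$ for a matrix $M$. If $\operatorname{rank}M\le k$, there is nothing to do. Otherwise, let $z_0$ be a balanced factorization of a best rank-$k$ approximation $M_k$ of $M$. Since $\|M-M_k\|\le\|M-Z_*\|\le\rho/\sigma$, we have $\|M_k-Z_*\|\le2\rho/\sigma$.

We transfer this bound to the factors in the standard way. Let $z_*$ be balanced, and put $\Delta=z_0z_0^T-z_*z_*^T$. Let a tilde indicate that the signs of the $Y$ blocks have been reversed. Balance means that $z_0^T\tilde z_0=z_*^T\tilde z_*=0$, which gives $\langle\Delta,\tilde\Delta\rangle\le0$. Hence

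$$2\|\Delta\|^2\le\|\Delta-\tilde\Delta\|^2=8\|M_k-Z_*\|^2.$$

By lemma 5.4 of Tu et al.,[7] there is an orthogonal matrix $U$ with

$$\|z_0-z_*U\|^2\le\frac{\|\Delta\|^2}{2(\sqrt2-1)\sigma_k^2(z_*)}.$$

Here $\sigma_k^2(z_*)=2s$, and $z_*U$ is again a balanced factorization of $Z_*$. Therefore

$$\|z_0-z_*U\|\le\frac{4\rho}{\sigma\sqrt s}=4\eta\omega.$$

We use a rational $L\in[\|A\|_2,2\|A\|_2]$, which at most doubles $\eta$, and run the algorithm with $10\chi$ in place of $\chi$. The assumption of Proposition 1 then holds, with room to round $z_0$.

To find $\hat\omega$, note that $|s-\sigma_k(M)|\le\rho/\sigma\le\eta s$ and $\rho\le L\|M-M_k\|\le L\sqrt n\,\sigma_k(M)$. Thus

$$\frac{\sigma_k(M)}{1+\eta}\le s\le(1+\kappa\sqrt n)\,\sigma_k(M).$$

It suffices to try $O(\log(2n\kappa\chi))$ powers of two, and $\log\kappa$ is polynomially bounded in $\mathcal L$. For a correct trial value, Propositions 1 and 2 yield an $\epsilon$-solution. Each tree has $2^{O(d_0\log^2d_0)}$ nodes, and each node or leaf costs at most $\mathcal L^{O(1)}(d_0D)^{O(k\chi^2)}$ operations. This gives (19). The last statement follows from (6). □

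Full column rank requires $l\ge mn$. It can be dispensed with if $\kappa$ is bounded as well.

**Theorem 2.** *Let $k=1$, and assume (4) and $Z_*\ne0$. If an integer $\chi\ge\max(\eta,\kappa)$ is given, then an $\epsilon$-solution of (1) can be computed deterministically within the bound (19).*

*Proof.* Choose $L$ as above, use $4\chi$ in place of $\chi$, and take $z_0=0$. The assumption of Proposition 1 holds because $\|z_*\|=\sqrt{2s}=\sqrt2\kappa\omega$. From $\sigma s\le\|b\|\le\rho+Ls\le(1+\eta)Ls$ and $\omega^2=s/\kappa^2$, we get

$$\frac{\|b\|}{L(1+\eta)\kappa^2}\le\omega^2\le\frac{\|b\|}L.$$

Hence $O(\log 2\chi)$ trial values of $\hat\omega$ suffice. The rest of the proof is unchanged. □

## 4 | APPLICATIONS

### 4.1 | Hammerstein identification

A Hammerstein model applies a nonlinearity $\sum_ix_i\phi_i$ to an input $u_t$ and filters the result with the impulse response $y$. Least squares identification is problem (1), where $b$ is the measured output and

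$$a_{tij}=\phi_i(u_{t-j}). \tag{20}$$

Assume that the input is persistently exciting, in the sense that $c_1I\preceq A^TA/l\preceq c_2I$ with $c_1>0$. Assume also that the best Hammerstein model explains at least a fraction $\gamma>0$ of the output energy explained by the linear model with $mn$ free coefficients. After the projection of $b$, this means that $\cos^2\theta\ge\gamma$. By (6),

$$\eta\le\frac{c_2}{c_1\sqrt\gamma}.$$

For fixed $c_2/c_1$ and $\gamma$, Theorem 1 therefore solves the identification problem globally in time polynomial in $\mathcal L$ and $\log1/\epsilon$. The data need not come from a Hammerstein system. For independent, identically distributed inputs and orthonormal basis functions of mean zero, $A^TA/l$ tends to $I$ almost surely as $l\to\infty$.

### 4.2 | Random tensors

Let $k=1$, and let the elements of $\mathcal A$ be independent $N(0,1/l)$ variables, rounded with sufficient precision. Assume that $l\ge C_0(m+n)$ for a sufficiently large absolute constant $C_0$. Except with probability exponentially small in $l$, we have $L\le2+\sqrt{mn/l}$ and

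$$\tfrac12\|Z\|\le\|AZ\|\le2\|Z\|\qquad\text{whenever }\operatorname{rank}Z\le2;$$

see the work of Candès and Plan[22] for the latter estimate. Then $\kappa=2L$ and $\eta\le8L\tan\theta$.

For example, let $m=n$ and $l=\lceil n^{1+\alpha}\rceil$ with $0<\alpha<1$, and let $\mathcal L$ and $\log1/\epsilon$ be polynomial in $n$. Theorem 2 gives the subexponential cost $2^{O(n^{1-\alpha}\log^2n)}$, simultaneously for all $b$ with $\tan\theta$ below a fixed bound. Here the constant depends on these fixed bounds.

## 5 | A MATCHING LOWER BOUND

We now show that the exponent of $\log1/\epsilon$ in (19) has the correct order for $k=1$. We construct a Hammerstein problem with $\eta^2=O(h)$ whose minimizers form a torus of dimension $h$. A small perturbation then encodes the search for a clique with $h$ vertices. Symbols introduced in this section are local to it.

### 5.1 | Inputs with prescribed correlations

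The autocorrelations of $y\in\mathbb R^n$ are $\alpha_p(y)=\sum_jy_jy_{j+p}$, for $1\le p<n$. We call an integer linear combination of them a *lag form*. For vectors in the unit ball,

$$|\alpha_p(y)|\le1,\qquad|\alpha_p(y)-\alpha_p(y')|\le2\|y-y'\|. \tag{21}$$

**Lemma 3.** *Let $E(y)$ be a symmetric $m\times m$ matrix of lag forms, and let $P$ be the sum of the moduli of all their coefficients. Let $W\ge\max(22P,1)$ be an integer, and put $\mu=2/W$. One can construct a tensor (20), with polynomial basis functions, elements in $\{0,\pm1\}$, and $l=O(mnW)$, such that*

$$\|A(xy^T)\|^2=Wx^T\big(\|y\|^2I+\mu E(y)\big)x,\qquad\tfrac{10}{11}WI\preceq A^TA\preceq\tfrac{12}{11}WI. \tag{22}$$

*In particular, $\kappa^2\le1.2$.*

*Proof.* Let $\phi_i$ be the odd polynomial of degree at most $2m-1$ that equals 1 at $i$ and vanishes at the other points of $\{1,\dots,m\}$. The input consists of bursts, each preceded and followed by $n$ zeros. Their responses lie within the record and do not overlap.

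For each term $e\,\alpha_p$ in $E_{ij}$, use $|e|$ bursts that consist of the value $i$ and, $p$ steps later, the value $\operatorname{sign}(e)j$, with zeros in between. Such a burst contributes

$$\|Z_{i,:}\|^2+\|Z_{j,:}\|^2+2\operatorname{sign}(e)\sum_tZ_{i,t+p}Z_{j,t}$$

to $\|AZ\|^2$. Add bursts with a single pulse until each modulus $1,\dots,m$ occurs exactly $W$ times. The squared terms then add up to $W\|Z\|^2$. The sum of the cross terms has modulus at most $2P\|Z\|^2$, and for $Z=xy^T$ it equals $2x^TE(y)x$. □

For a rational $m\times n$ matrix $G$, we take $b=A(A^TA)^{-1}G$, so that $A_b=G$. Eliminating $x$ by variable projection gives

$$\rho^2=\|b\|^2-\frac1W\max_{\|y\|=1}F(y),\qquad F(y)=(Gy)^T\big(I+\mu E(y)\big)^{-1}Gy. \tag{23}$$

We will choose $E$ block diagonal, so that $F$ is a sum over the blocks.

### 5.2 | A torus of solutions

Mark the positions $j+16hj^2$, for $j=1,\dots,8h$, and let $n$ be the largest of them. The positive differences of the marks are distinct. Indeed, a difference determines $j-j'$ by reduction modulo $16h$, and then it determines $j+j'$.

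Divide the marks into $2h$ groups of four. Let $f_j\in\mathbb R^n$ equal $1/2$ on group $j$ and zero elsewhere. These vectors form an orthonormal basis of a subspace $V$. Put

$$t_j=f_j^Ty,\qquad\zeta_i=t_{2i-1}+\mathrm i\,t_{2i},\qquad\mathbb T=\{y\in V:\ |\zeta_i|^2=1/h,\ i=1,\dots,h\}.$$

Let $p$ be the distance between a mark in group $j$ and another mark in group $j'$, where $j=j'$ is allowed. Then $4\alpha_p(y)=t_jt_{j'}$ on $V$. Hence there are lag forms $g_i=4\alpha_p+4\alpha_{p'}$, and forms $\lambda_i$ whose real and imaginary parts are lag forms, such that

$$g_i(y)=|\zeta_i|^2,\qquad\lambda_i(y)=h\zeta_i^2,\qquad y\in V.$$

On $\mathbb T$, we write $\lambda_i=e^{\mathrm i\psi_i}$. Every vector of angles $\psi\in\mathbb R^h$ occurs.

Define $q_i=hg_i-\sum_jg_j$. The first block of $E$ is $\operatorname{diag}(q_1,q_1,\dots,q_h,q_h)$, and the corresponding rows of $G$ are $f_1^T,\dots,f_{2h}^T$. This block contributes

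$$F_0(y)=\sum_{i=1}^h\frac{|\zeta_i|^2}{1+\mu q_i(y)}$$

to $F$. On $\mathbb T$, we have $F_0=1$.

**Lemma 4.** *If $0<\mu\le1/(1024h^2)$, then every unit vector $y$ satisfies*

$$F_0(y)\le1-\frac\mu2\operatorname{dist}(y,\mathbb T)^2.$$

The calculation is carried out in Appendix B.

### 5.3 | Encoding a graph

Consider a simple graph with vertices $1,\dots,N$, and let $2\le h\le N$. The shifted Fejér kernels

$$\pi_u(\psi)=\frac1{N^2}\Big|\sum_{j=0}^{N-1}e^{\mathrm ij(\psi-2\pi u/N)}\Big|^2,\qquad u=1,\dots,N,$$

form a probability distribution on the vertices for each real $\psi$. For $\psi=2\pi u/N$, it is concentrated at $u$. Draw $h$ vertices independently, using the angles $\psi_1,\dots,\psi_h$. The expected number of adjacent pairs is

$$\sum_{i<j}\ \sum_{(u,v)\text{ adjacent}}\pi_u(\psi_i)\pi_v(\psi_j).$$

The maximum of this function is $\binom h2$ if there is a clique with $h$ vertices, and at most $\binom h2-1$ otherwise. Rounding its Fourier coefficients, we obtain an approximation with uniform error at most $1/10$,

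$$H(\psi)=\gamma_0+\sum_a\operatorname{Re}\big(\gamma_ae^{\mathrm i\langle n_a,\psi\rangle}\big).$$

There are $O(h^2N^2)$ terms. The coefficients have rational real and imaginary parts, and each integer vector $n_a$ has 1-norm $D_a$ between 1 and $2N$.

For each term, we add a block with $D+1$ complex coordinates, where $D=D_a$. Complex coordinates are represented by pairs of real ones, so that Hermitian blocks become real symmetric. Choose $\lambda^{(1)},\dots,\lambda^{(D)}$ among the $\lambda_i$ and their conjugates so that their product is $e^{\mathrm i\langle n_a,\psi\rangle}$ on $\mathbb T$. The block $E_a$ is Hermitian and tridiagonal, with zero diagonal and subdiagonal $-\lambda^{(1)},\dots,-\lambda^{(D)}$.

This completes the definition of $E$. We apply Lemma 3 with $W=22P+2048h^2$, so that Lemma 4 is also applicable.

Let $S_D$ be the adjacency matrix of the path $0,1,\dots,D$. The matrix $\Gamma=(I-\mu S_D)^{-1}$ is rational, and its Neumann series shows that $\Gamma_{0D}\ge\mu^D>0$. On $\mathbb T$, we have

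$$(I+\mu E_a)^{-1}=U\Gamma U^*,\qquad U=\operatorname{diag}\big(1,\lambda^{(1)},\lambda^{(1)}\lambda^{(2)},\dots\big),$$

where $U$ is unitary. Let $G_1$ be the matrix that maps $y$, in this block, to

$$(\zeta_1,0,\dots,0,\gamma'\zeta_1),\qquad\gamma'=\frac{\bar\gamma_a}{2\Gamma_{0D}}.$$

On $\mathbb T$, the quadratic form of $(I+\mu E_a)^{-1}$ at this vector equals

$$\frac1h\Big(\Gamma_{00}+|\gamma'|^2\Gamma_{DD}+\operatorname{Re}\big(\gamma_ae^{\mathrm i\langle n_a,\psi\rangle}\big)\Big).$$

We take $\tau G_1$ as the remaining rows of $G$, where $\tau>0$ is chosen below. Then

$$F=F_0+\tau^2F_1,\qquad F_1\ge0,\qquad F_1=C_1+H(\psi)/h\ \text{ on }\mathbb T, \tag{24}$$

with a known rational constant $C_1$.

The exponential time hypothesis asserts that 3-satisfiability cannot be decided in time subexponential in the number of variables. Chen et al.[23] proved that it excludes any algorithm that decides the existence of a clique with $h$ vertices in time $f(h)N^{o(h)}$, with $f$ computable.

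**Theorem 3.** *Consider problem (1) for Hammerstein tensors with polynomial basis functions, full column rank, and $\kappa\le1.1$.*

*(a) Computing an $\epsilon$-solution, with $\epsilon$ given in binary, is NP-hard.*

*(b) Assume the exponential time hypothesis. There is no algorithm that, given an integer $\chi\ge\max(1,\kappa^2\tan\theta)$, computes an $\epsilon$-solution in time*

$$f(\chi)\,(\mathcal L+\log1/\epsilon)^{o(\chi^2)}$$

*for a computable function $f$.*

*Proof.* We use the problem constructed above. By (21) and $\mu P\le1/11$, unit vectors satisfy

$$\|(I+\mu E(y))^{-1}\|_2\le1.1,\qquad\|\mu E(y)-\mu E(y')\|_2\le\tfrac2{11}\|y-y'\|.$$

Hence $\Lambda=1+3\|G_1\|^2$ is a Lipschitz constant for $F_1$ on the unit sphere. Let $\tau$ be the largest power of two with

$$\frac{\tau^2\Lambda^2}{2\mu}\le\frac1{10h}.$$

Then also $\tau^2\|G_1\|^2\le1$. By Lemma 4, a unit vector at distance $u$ from $\mathbb T$ satisfies

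$$F(y)-\max_{\mathbb T}F\le-\frac\mu2u^2+\tau^2\Lambda u\le\frac{\tau^4\Lambda^2}{2\mu}\le\frac{\tau^2}{10h}.$$

Put $F_c=1+\tau^2\big(C_1+\binom h2/h\big)$. It follows from (24) that

$$\max F\ge F_c-0.1\,\tau^2/h\quad\text{if there is a clique with }h\text{ vertices},$$

$$\max F\le F_c-0.8\,\tau^2/h\quad\text{otherwise}.$$

Next, $\|G\|^2\le2h+1$, so (22) gives $W\|b\|^2\le1.1(2h+1)$. Since $\max F\ge1$, equation (23) yields

$$\tan^2\theta=\frac{W\|b\|^2}{\max F}-1\le2.3h.$$

Thus $\kappa^2\tan\theta\le2\sqrt h$, and $\chi=\lceil2\sqrt h\,\rceil$ is admissible.

An $\epsilon$-solution determines $\rho^2$ to within $3\epsilon\|b\|^2$. By (23), it determines $\max F$ to within $10h\epsilon$. With $\epsilon=\tau^2/(100h^2)$, it therefore decides whether the clique exists.

The numbers $l,m,n,W$ and the binary lengths of $G$, $b$, and $\epsilon$ are bounded by a fixed polynomial in $N$, uniformly for $h\le N$. The construction takes polynomial time, which proves (a). Since $\chi^2\le9h$, an algorithm as in (b) would decide the clique problem in time $f(\chi)N^{o(h)}$. This proves (b). □

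## 6 | CONCLUSIONS AND FUTURE WORK

For tensors whose unfolding has full column rank, any fixed bound $\chi$ on $\eta$ makes the bilinear least squares problem globally solvable in time polynomial in the input length and the number of digits. Under the exponential time hypothesis, the best possible degree of this polynomial has order $\chi^2$, already for Hammerstein models. Both stages of the algorithm rest on the Frobenius bound (3), which leaves only $O(k\chi^2)$ directions of substantial negative curvature.

The results concern the value of the residual. When the minimizer is ill determined, an $\epsilon$-solution need not lie within $O(\epsilon)$ of it. The constants are large, and we make no claim of practical efficiency. Whether the directions in Lemma 2 are useful for restarting a variable projection method remains to be tested. Optimality of the exponent has been proved only for $k=1$, and it is open whether the factor $k$ in $k\chi^2$ is necessary.

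## REFERENCES

1. Eldén L, Ahmadi-Asl S. Solving bilinear tensor least squares problems and application to Hammerstein identification. Numer Linear Algebra Appl. 2019;26:e2226.
2. Narendra KS, Gallman PG. An iterative method for the identification of nonlinear systems using a Hammerstein model. IEEE Trans Autom Control. 1966;11:546–550.
3. Bai E-W. An optimal two-stage identification algorithm for Hammerstein–Wiener nonlinear systems. Automatica. 1998;34:333–338.
4. Gillis N, Glineur F. Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J Matrix Anal Appl. 2011;32:1149–1165.
5. Chavent G. Nonlinear least squares for inverse problems. Dordrecht: Springer; 2009.
6. Cifuentes D, Agarwal S, Parrilo PA, Thomas RR. On the local stability of semidefinite relaxations. Math Program. 2022;193:629–663.
7. Tu S, Boczar R, Simchowitz M, Soltanolkotabi M, Recht B. Low-rank solutions of linear matrix equations via Procrustes flow. arXiv:1507.03566; 2016.
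8. Zhang RY, Sojoudi S, Lavaei J. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. arXiv:1901.01631; 2019.
9. McRae AD, Zhang RY. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381; 2026.
10. Wu X, Cai J-F, Xu Z, Yang Z. Rank-optimal sample complexity of Riemannian Gauss-Newton for low-rank matrix recovery. arXiv:2611.01542; 2026.
11. Shalev-Shwartz S, Gonen A, Shamir O. Large-scale convex minimization with a low-rank constraint. arXiv:1106.1622; 2011.
12. Axiotis K, Sviridenko M. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. arXiv:2204.08274; 2022.
13. Woodruff DP, Yasuda T. Reweighted solutions for weighted low rank approximation. arXiv:2406.02431; 2024.
14. Razenshteyn I, Song Z, Woodruff DP. Weighted low rank approximations with provable guarantees. In: Proceedings of the 48th ACM Symposium on Theory of Computing; 2016. p. 250–263.
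15. Nesterov Y. Modified Gauss–Newton scheme with worst case guarantees for global performance. Optim Methods Softw. 2007;22:469–483.
16. Dantsin E, Goerdt A, Hirsch EA, et al. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. Theor Comput Sci. 2002;289:69–83.
17. Frieze A, Kannan R. Quick approximation to matrices and applications. Combinatorica. 1999;19:175–220.
18. Shi Y, Wu X. Epsilon-net method for optimizations over separable states. Theor Comput Sci. 2015;598:51–63.
19. Vavasis SA. Approximation algorithms for indefinite quadratic programming. Math Program. 1992;57:279–311.
20. Golubitsky M, Schaeffer DG. Singularities and groups in bifurcation theory. Vol. I. New York: Springer; 1985.
21. Renegar J. On the computational complexity and geometry of the first-order theory of the reals. Part I. J Symb Comput. 1992;13:255–299.
22. Candès EJ, Plan Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans Inf Theory. 2011;57:2342–2359.
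23. Chen J, Huang X, Kanj IA, Xia G. Strong computational lower bounds via parameterized complexity. J Comput Syst Sci. 2006;72:1346–1367.
24. Basu S, Pollack R, Roy M-F. Algorithms in real algebraic geometry. 2nd ed. Berlin: Springer; 2006.

## APPENDIX A: FINITE PRECISION

In this appendix, "polynomial" means polynomial in $\mathcal L$, $d$, and $D$.

*The tree.* Let $z$ be a rational node, and put $\rho'=\|r'\|$. If $\rho'=0$, we can take $w=L(JJ^T)^+r(z)$ in (10). Otherwise,

$$w=(\rho'I+JJ^T/L)^{-1}r(z),$$

where $\rho'$ is the positive root of the secular equation $\|w\|=1$. In both cases, $p=-J^Tw/L$.

Each member of $\mathcal D(z)$ is thus obtained by linear algebra after adjoining at most three real algebraic numbers: $\rho'$, an eigenvalue, and a square root for normalization. Their degrees and binary lengths are polynomial, so the direction can be approximated to polynomially many bits in polynomial time.[24] We round each child with error at most $R_j/(16d)$, which (13) permits. At a leaf, we round $z+p$ accurately enough that (12) implies (14). All nodes, and all matrices $Z_0$, then have polynomial length.

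*The local coordinates.* We balance the rational factors of $Z_0$ approximately, by multiplying them by a rational matrix and its inverse transpose. Their product remains exactly $Z_0$. We take $C$ to be a rational basis of $S$ times a rational nonsingular matrix, obtained from approximate QR and symmetric eigenvalue decompositions. With polynomially many bits, we can ensure at the correct leaf that

- $\sigma_k(X_0)$ and $\sigma_k(Y_0)$ are at least $0.99\sqrt s$,
- the singular values of $Q$ are within $0.001$ of 1, and
- the Hessian at $\xi=0$ differs from the computed diagonal matrix $I+K$ by at most $0.01$ in Frobenius norm, with $\|K\|^2\le3k\chi^2$.

We include the last difference in $\mathcal N$ as a linear term, so that (16) is still the exact gradient. The Lipschitz constant of $\mathcal N$ stays below $1/5$, and the bounds on $C$, $T$, and $\xi_*$ still hold. The proof of Proposition 2 is unchanged.

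*The polynomial.* By Cauchy's estimates, the coefficients of the truncated iterates in (17) are at most $(64\sqrt{\nu+1})^D$ in normalized units. One truncated step is a cubic map of the coefficients. Within distance 1 of the exact coefficients, the logarithm of its Lipschitz constant is polynomial. Since there are $D$ steps, rounding to polynomially many bits after each step changes the residual at $a_*$ by at most $2^{-D}\|b\|$. A run that exceeds the resulting bounds on the size of the numbers belongs to an incorrect leaf or trial value, and is abandoned.

The polynomial (18) is formed exactly from the rounded $\tilde v$. The logarithm of its Lipschitz constant on the box is polynomial, so polynomially many bisections suffice. The final residual norm is at most

$$\rho+2^{1-D}\|b\|+\epsilon\|b\|/\sqrt8\le\rho+\epsilon\|b\|.$$

The squared residuals of the rational candidates are compared exactly.

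## APPENDIX B: PROOF OF LEMMA 4

*Proof.* Put $\gamma=\operatorname{dist}(y,V)$, $w_i=|\zeta_i|^2$, and $\Delta_i=w_i-(1-\gamma^2)/h$. Then $\sum_iw_i=1-\gamma^2$ and $\sum_i\Delta_i=0$.

Applying (21) to $y$ and its projection on $V$, we get $|g_i|\le8$ and $|g_i-w_i|\le16\gamma$. Hence

$$|q_i|\le16h,\qquad q_i=h\Delta_i+\varepsilon_i,\qquad|\varepsilon_i|\le32h\gamma.$$

Since $\sum_iq_i=0$ identically,

$$\sum_iw_iq_i=\langle\Delta,q\rangle=\frac1{2h}\big(\|q\|^2+h^2\|\Delta\|^2-\|\varepsilon\|^2\big).$$

We now use $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, together with $w_i\le1$ and $2\mu^2\le\mu/(2h)$. This gives

$$F_0(y)\le1-\gamma^2-\mu\sum_iw_iq_i+2\mu^2\|q\|^2\le1-(1-512\mu h^2)\gamma^2-\frac{\mu h}2\|\Delta\|^2.$$

The coefficient $1-512\mu h^2$ is at least $1/2$, and hence at least $\mu$. On the other hand,

$$\operatorname{dist}(y,\mathbb T)^2=\gamma^2+\sum_i\big(\sqrt{w_i}-h^{-1/2}\big)^2\le\gamma^2+h\sum_i(w_i-1/h)^2\le2\gamma^2+h\|\Delta\|^2.$$

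The last two estimates prove the lemma. □
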